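\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Frob}{\textup{F}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}

\title{A short proof of the error bound for the generalized\\ randomized singular value decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The randomized singular value decomposition (SVD) builds a low-rank approximation of a matrix from its products with $k+p$ random vectors. Boull\'e and Townsend bounded its error, with high probability, for Gaussian vectors with a general covariance matrix. Here, we give a short and self-contained proof of their theorem. It rests on the fact that the $p$th absolute moment of each error coefficient can be evaluated exactly by a rotation of the plane. No concentration inequality, tail estimate for a pseudoinverse, or union bound is needed. The resulting bound is stronger than the original, its constant cannot be lowered, and the proof also covers Hilbert--Schmidt (HS) operators.
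\end{abstract}

\section{Introduction}

Low-rank approximation is a basic step in many computations in data analysis and operator learning. When a matrix $A$ is too large to factorize, the randomized SVD multiplies it by a random matrix $\Omega$ with $k+p$ columns and projects $A$ onto the range of $A\Omega$ \citep{HMT}. Here, $k$ is the target rank and $p$ is the oversampling parameter. \citet{BT22} showed that the columns of $\Omega$ may be drawn from a Gaussian distribution with a general covariance matrix $K$, and their main theorem quantifies the effect of $K$ on the error.

The existing analyses bound the error by a product of two dependent random matrices, one of which is a pseudoinverse, and then control the two sources of randomness with separate tail estimates. We shorten this route in two ways.\\
\textbf{Simplification 1.} We do not separate the two factors. Each entry of their product is a shifted and scaled Student variable with $p+1$ degrees of freedom. A single application of Markov's inequality to the sum of the squared entries gives the probability bound.\\
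\textbf{Simplification 2.} We use the moment of order exactly $p$. At this order, the denominator of the Student variable cancels against the $\chi_{p+1}$ density and leaves a rotation-invariant integral over the plane. The dependence between the factors only changes the angle of the rotation, and no normalizing constant has to be computed.

\paragraph{Contributions.} The paper contains the following results.
\begin{enumerate}
\item We prove \citet[Thm.~2]{BT22}, for matrices and HS operators, using only basic properties of Gaussian vectors and the inequalities of Minkowski and Markov.
\item The same proof removes a factor $u\sqrt{3(k+p)/(p+1)}$ from the bound, removes one of the two terms in the failure probability, and relaxes $p\geq4$ to $p\geq2$.
\item We show that the remaining constant is optimal for every $k$ and $p$.
\end{enumerate}

\section{Background: The generalized randomized SVD}\label{sec_background}

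Let $A\in\R^{m\times n}$ have singular values $\sigma_1\geq\cdots\geq\sigma_n\geq0$, padded with zeros if $m<n$, and fix $1\leq k\leq n$. We split the orthogonal matrix of right singular vectors as $[V_1\ V_2]$, where $V_1$ has $k$ columns, and write $\Sigma_2=\diag(\sigma_{k+1},\ldots,\sigma_n)$. The best rank $k$ approximation error in the Frobenius norm is $\|\Sigma_2\|_\Frob=(\sum_{j>k}\sigma_j^2)^{1/2}$.

Let $K\in\R^{n\times n}$ be symmetric positive semi-definite, with largest eigenvalue $\lambda_1$, and let $\Omega\in\R^{n\times(k+p)}$ have independent $\mathcal N(0,K)$ columns. We denote by $Q$ a matrix with orthonormal columns whose range contains that of $A\Omega$, such as the first factor of an economized QR decomposition. The quality of $K$ is measured by
\[
\gamma_k=\frac{k}{\lambda_1\Tr((V_1^*KV_1)^{-1})},\qquad
\beta_k=\frac{\Tr(\Sigma_2^2V_2^*KV_2)}{\lambda_1\|\Sigma_2\|_\Frob^2}.
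\]
As the definition of $\gamma_k$ requires, $V_1^*KV_1$ is assumed to be invertible, but $K$ may be singular. We set $\beta_k=0$ if $\Sigma_2=0$.

\begin{theorem}[{\citealp[Thm.~2]{BT22}}]\label{th_BT}
In this setting, let $p\geq4$ and $u,t\geq1$. The inequality
\[
\|A-QQ^*A\|_\Frob\leq\left(1+ut\sqrt{(k+p)\frac{3k}{p+1}\frac{\beta_k}{\gamma_k}}\,\right)\|\Sigma_2\|_\Frob
\]
fails with probability at most $t^{-p}+[ue^{-(u^2-1)/2}]^{k+p}$.
\end{theorem}

The original proof starts from the deterministic estimate of \citet[Thm.~9.1]{HMT},
\begin{equation}\label{eq_HMT}
\|A-QQ^*A\|_\Frob^2\leq\|\Sigma_2\|_\Frob^2+\|\Sigma_2\Omega_2\Omega_1^\dagger\|_\Frob^2,\qquad \Omega_i=V_i^*\Omega.
\end{equation}
It controls $\|\Sigma_2\Omega_2\|_\Frob$ by estimating a moment generating function and optimizing a Chernoff bound. It then imports a tail bound for $\|\Omega_1^\dagger\|_\Frob$ from \citet[Lem.~3]{BT23}, which depends on moment estimates for inverse chi-squared variables, and takes a union bound. \citet[Thm.~2.26]{LW} split the product similarly to obtain a variant for bounded covariance operators.

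A second approach conditions $\Omega_2$ on $\Omega_1$. \citet{DGSV} used it to bound the expected error. \citet[Thm.~2.3 and Rem.~2.4]{PBK} combined it with Gaussian concentration and tail estimates for two norms of $\Omega_1^\dagger$ to obtain probability bounds in terms of other quality factors. For $K=I$, \citet[Lem.~3.2]{Yang} bounds the moments of order $1<r\leq2$ of the squared error by Gaussian and inverse chi-squared moments, using Minkowski's inequality. These three works are the closest to ours.

\section{An error bound from a single moment}

We obtain Theorem~\ref{th_BT} from the following stronger statement, which is proved in Appendix~\ref{ap_proof}.

\begin{theorem}\label{th_main}
In the setting of Section~\ref{sec_background}, let $p\geq2$ and $t\geq1$. The inequality
\begin{equation}\label{eq_main}
\|A-QQ^*A\|_\Frob^2\leq\left(1+t^2k\frac{\beta_k}{\gamma_k}\right)\|\Sigma_2\|_\Frob^2
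\end{equation}
fails with probability at most $t^{-p}$.
\end{theorem}

Theorem~\ref{th_BT} follows for all of its parameter values, because $\sqrt{1+x^2}\leq1+x$ for $x\geq0$ and $3u^2(k+p)/(p+1)\geq1$.

\subsection{The moment identity}

The only integral in the proof is the one behind the next lemma. We write $\chi_{p+1}$ for the distribution of the length of a standard Gaussian vector in $\R^{p+1}$.

\begin{lemma}\label{lem_moment}
Let $p\geq1$ be an integer, and let $\xi\sim\mathcal N(0,1)$ and $\rho\sim\chi_{p+1}$ be independent. For all $a,b\in\R$,
\[
\E\,|a+b\,\xi/\rho|^p=(a^2+b^2)^{p/2}.
\]
\end{lemma}

In our application, $a$ comes from the part of a row of $\Sigma_2\Omega_2$ that is correlated with $\Omega_1$, and $b$ from the part that is independent of it. The sum $a^2+b^2$ is at most the variance of an entry of that row, whatever the correlation.

The other ingredients have known sources. The first step of our proof derives \eqref{eq_HMT} column by column, by exhibiting good vectors in the range of $A\Omega$ as in \citet{BDM}. The second uses Gaussian regression, as do \citet{DGSV} and \citet{PBK}, and the Student distribution of a regression coefficient is classical \citep{Ksh}. The third combines the inequalities of Minkowski and Markov, as \citet[App.~A]{HMT} do for the pseudoinverse alone. Relations between moments of Student variables have also been studied \citep{BMP}, and we claim no priority for Lemma~\ref{lem_moment} as a fact about that distribution. Our contribution is the observation that it replaces all the tail estimates in the proof of Theorem~\ref{th_BT}.

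\subsection{Hilbert--Schmidt operators}

\citet{BT22} note that their bound extends to infinite dimensions. Since our proof treats one entry at a time, it needs no new argument in that setting.

\begin{corollary}\label{cor_HS}
Theorems~\ref{th_BT} and~\ref{th_main} hold in the HS norm when $A$ is an HS operator between real separable Hilbert spaces and $K$ is a trace-class covariance operator on its domain.
\end{corollary}

\subsection{Optimality of the constant}

One might expect the coefficient of $t^2k\beta_k/\gamma_k$ in \eqref{eq_main} to decrease with $p$. An example in Appendix~\ref{ap_sharp} shows that this is impossible for general covariance matrices.

\begin{proposition}\label{prop_sharp}
Let $k\geq1$, $p\geq2$, and $0<c<1$. There exist $A$, $K$, and $t>1$ such that, almost surely,
\[
\|A-QQ^*A\|_\Frob^2>\left(1+c\,t^2k\frac{\beta_k}{\gamma_k}\right)\|\Sigma_2\|_\Frob^2,
\]
where $Q$ is given by the economized QR decomposition of $A\Omega$.
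\end{proposition}

\section{Conclusions}

We have derived the probability bound for the generalized randomized SVD from one scalar moment identity, and obtained the best constant for a bound of the form \eqref{eq_main}. The argument is specific to Gaussian inputs and to the Frobenius norm. It also does not supersede estimates that use more information about $K$ than $\beta_k/\gamma_k$. For example, when $K=I$ and $p$ is large, the bounds of \citet{HMT} and \citet{PBK} can be smaller than \eqref{eq_main}.

\appendix

\section{Proof of the error bound}\label{ap_proof}

We keep the notation of Section~\ref{sec_background} and begin with the scalar identity.

\begin{proof}[Proof of Lemma~\ref{lem_moment}]
The density of $\rho$ is proportional to $r^pe^{-r^2/2}$ on $r>0$. Hence, for a constant $c_p$ depending only on $p$,
\[
\E\,|a+b\,\xi/\rho|^p=c_p\int_{\R}\int_0^\infty|ar+bs|^p\,e^{-(r^2+s^2)/2}\,dr\,ds.
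\]
The integrand is unchanged by $(r,s)\mapsto(-r,-s)$, so this integral is half of the integral over $\R^2$, which is invariant under rotations of $(a,b)$. We may therefore replace $(a,b)$ by $(\sqrt{a^2+b^2},0)$, and the left-hand side becomes $(a^2+b^2)^{p/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_main}]
Let $A_2=A(I-V_1V_1^*)$ and $P=I-QQ^*$.

\emph{Step 1: The error as a sum of squares.}
By diagonalizing $V_1^*KV_1$, choose an orthonormal basis $w_1,\ldots,w_k$ of the range of $V_1$ such that $w_l^*Kw_j=d_j^2\delta_{lj}$ with $d_j>0$. Then $g_j=\Omega^*w_j/d_j$, for $1\leq j\leq k$, are independent standard Gaussian vectors in $\R^{k+p}$. Let $h_j$ be the projection of $g_j$ onto the orthogonal complement of $\{g_l:l\neq j\}$. This subspace is independent of $g_j$ and almost surely has dimension $p+1$, so
\begin{equation}\label{eq_h}
\|h_j\|\sim\chi_{p+1},\qquad g_l^*h_j=\delta_{lj}\|h_j\|^2.
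\end{equation}
The vector $x_j=\Omega h_j/(d_j\|h_j\|^2)$ thus satisfies $w_l^*x_j=\delta_{lj}$, that is, $V_1V_1^*x_j=w_j$. Hence $Ax_j=Aw_j+A_2x_j$. Since $PA\Omega=0$, we obtain $PAw_j=-PA_2x_j$, and
\begin{equation}\label{eq_S}
\|PA\|_\Frob^2=\|PAV_2\|_\Frob^2+\sum_{j=1}^k\|PAw_j\|^2\leq\|\Sigma_2\|_\Frob^2+S,
\qquad S=\sum_{j=1}^k\|A_2x_j\|^2.
\end{equation}

\emph{Step 2: The moment of one entry.}
Let $y^*$ be the $i$th row of $A_2\Omega$. Its entries have variance $s_i^2=(A_2KA_2^*)_{ii}$. Let $a_l$ be the covariance between an entry of $y$ and the corresponding entry of $g_l$, and set $z=y-\sum_la_lg_l$. Then $z$ is jointly Gaussian with $g_1,\ldots,g_k$ and uncorrelated with them, hence independent of them. As the columns of $\Omega$ are i.i.d., we have $z\sim\mathcal N(0,b^2I)$, where $b^2+\sum_la_l^2=s_i^2$. By \eqref{eq_h},
\[
d_j\,(A_2x_j)_i=\frac{y^*h_j}{\|h_j\|^2}=a_j+\frac{z^*h_j/\|h_j\|}{\|h_j\|}.
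\]
Conditionally on $g_1,\ldots,g_k$, the last numerator is $\mathcal N(0,b^2)$, so it is independent of the denominator. Lemma~\ref{lem_moment} gives
\begin{equation}\label{eq_entry}
\big(\E\,|(A_2x_j)_i|^p\big)^{2/p}=\frac{a_j^2+b^2}{d_j^2}\leq\frac{s_i^2}{d_j^2}.
\end{equation}

\emph{Step 3: Summation.}
Since $p/2\geq1$, Minkowski's inequality in $L^{p/2}$ and \eqref{eq_entry} yield
\begin{equation}\label{eq_moment}
\big(\E\,S^{p/2}\big)^{2/p}\leq\sum_{i,j}\frac{s_i^2}{d_j^2}
=\Tr(A_2KA_2^*)\,\Tr((V_1^*KV_1)^{-1})
=k\frac{\beta_k}{\gamma_k}\|\Sigma_2\|_\Frob^2,
\end{equation}
where the last equality uses $A_2^*A_2=V_2\Sigma_2^2V_2^*$. If the right-hand side vanishes, then $S=0$ almost surely. Otherwise, Markov's inequality for $S^{p/2}$ shows that $S$ exceeds $t^2$ times the right-hand side with probability at most $t^{-p}$. The theorem now follows from \eqref{eq_S}.
\end{proof}

Note that \eqref{eq_S} and \eqref{eq_moment} also give $\E\|A-QQ^*A\|_\Frob^2\leq(1+k\beta_k/\gamma_k)\|\Sigma_2\|_\Frob^2$, which implies the expectation bound of \citet[Prop.~6]{BT22}.

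\begin{proof}[Proof of Corollary~\ref{cor_HS}]
Regard $\Omega$ as a linear map from $\R^{k+p}$ to the domain of $A$, and take rows and entries with respect to an orthonormal basis $\{e_i\}$ of the target space. The vectors $g_j$, $h_j$, and $y=\Omega^*A_2^*e_i$ still lie in $\R^{k+p}$, so Steps 1 and 2 are unchanged. In Step 3, the sum over $i$ is countable with nonnegative terms, and Minkowski's inequality extends to it by monotone convergence.
\end{proof}

Taking $p=5$ and $t=4$ in Theorem~\ref{th_main} gives a bound with numerical constants, as $4^{-5}<10^{-3}$.

\begin{corollary}
With $k+5$ samples,
\[
\mathbb P\left[\|A-QQ^*A\|_\Frob\leq\sqrt{1+16k\beta_k/\gamma_k}\;\|\Sigma_2\|_\Frob\right]\geq0.999.
\]
\end{corollary}

The corresponding factor in \citet[Cor.~1]{BT22} is $1+9\sqrt{k(k+5)\beta_k/\gamma_k}$.

\section{An extremal example}\label{ap_sharp}

\begin{proof}[Proof of Proposition~\ref{prop_sharp}]
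Let $m=n=k+p+1$ and $M>1$, and consider the block diagonal matrices
\[
A=\diag(MI_k,\,1,\,M^{-1}I_p),\qquad
K=\diag\left(MI_{k-1},\begin{bmatrix}1&1\\1&1\end{bmatrix},I_p\right).
\]
Then $V_1^*KV_1=\diag(MI_{k-1},1)$ and $V_2^*KV_2=I_{p+1}$, so
\[
\|\Sigma_2\|_\Frob^2=1+\frac{p}{M^2},\qquad k\frac{\beta_k}{\gamma_k}=1+\frac{k-1}{M}.
\]
Since $K$ has rank $k+p$, the ranges of $\Omega$ and $K$ coincide almost surely. In that case, $A\Omega$ has full column rank, and its range is the hyperplane with unit normal $\nu=(e_k-Me_{k+1})/\sqrt{1+M^2}$. Therefore,
\[
\|A-QQ^*A\|_\Frob^2=\|A^*\nu\|^2=\frac{2M^2}{1+M^2}.
\]
Fix $t>1$ with $ct^2<1$. As $M\to\infty$, the squared error tends to $2$, while $(1+ct^2k\beta_k/\gamma_k)\|\Sigma_2\|_\Frob^2$ tends to $1+ct^2<2$. Any sufficiently large $M$ gives the claim.
\end{proof}

\end{document}
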